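# Approximate Realizability of Memoryless Correlated Equilibria in Concurrent Reachability Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium analysis asks whether the agents of a system have any reason to abandon the behavior prescribed to them. Rajasekaran, Raskin, and Vardi recently studied this question for memoryless controller advice in concurrent reachability games. They found that, under standard assumptions, subgame-perfect correlated equilibria are easier to verify than correlated equilibria, and they proposed approximation and realizability as the next steps. In this paper, we ask how stable memoryless advice can be made, and we find the opposite separation. For every $\varepsilon<1$, we construct a two-player turn-based game with absorbing goals in which no memoryless advice is an $\varepsilon$-subgame-perfect correlated equilibrium. Since payoffs lie in $[0,1]$, this bound is optimal, and so is the number of players. In contrast, every finite concurrent reachability game, with any number of players, has a memoryless $\frac12$-correlated equilibrium from its initial state, which uses independent recommendations with real probabilities. We do not determine whether $\frac12$ is optimal.

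## 1 Introduction

The designer of a system of autonomous agents can seldom dictate what the agents do. A more realistic aim is to recommend behavior that no agent gains much by ignoring. Equilibrium analysis studies such recommendations through two problems. *Verification* asks whether a given recommendation is stable, and *realizability* asks whether a stable recommendation exists.

Rajasekaran, Raskin, and Vardi [13] study verification in probabilistic concurrent games with reachability goals. In their model, a controller draws a joint action at each step and privately tells each player its own component. This *advice* is memoryless, meaning that the distribution depends only on the current state. For explicitly given games, they prove that verifying a correlated equilibrium is P-complete, while the stronger subgame-perfect notion can be verified in log-squared space. They close by suggesting $\varepsilon$-equilibria as a next subject, and by proposing to approach realizability by guessing an advice and verifying it. How far this proposal can go depends on how stable the best memoryless advice is.

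Exact stability is known to be out of reach. There is a three-player turn-based game without a memoryless Nash equilibrium ([16, Proposition 3.13]; see also [10]). Boros, Elbassioni, Gurvich, and Makino [2] give a two-player game in which no pure memoryless profile is an equilibrium from all states. Memoryless $\varepsilon$-Nash equilibria were claimed to exist for every $\varepsilon>0$ in [3], but a three-player example of Flesch, Thuijsman, and Vrieze [8] has none for small $\varepsilon$. The same authors show that stationary $\varepsilon$-equilibria exist in two-player recursive games with one non-absorbing state, and that, for general payoffs, this fails with more states [7].

Positive results are available in neighboring settings. Memoryless equilibria exist under discounting [6], and randomized memoryless equilibria exist in turn-based reachability games without chance moves [1]. Correlated $\varepsilon$-equilibria exist when the correlation device has memory [15]. Solan [14] constructs simple profiles that give all players high payoffs, without asking that they be stable.

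The counterexamples above exclude only small errors. They leave open whether memoryless advice can always keep the gain from deviating, which we call the *regret*, below some universal constant smaller than $1$. To our knowledge, this was not known for either equilibrium concept.

In this paper, we answer the question for both. Our main result is that no such constant exists for subgame-perfect correlated equilibria, even in two-player turn-based games with absorbing goals (Theorem 9). In our games, every memoryless advice has a subgame in which some player almost certainly loses by obeying and almost certainly wins by deviating. The proof amplifies a small instability in a five-state gadget by a convexity argument. For correlated equilibria, where only the initial state counts, regret $\frac12$ is achievable in every finite game (Theorem 12). Thus the concept that is easier to verify is the one for which memoryless advice guarantees nothing.

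## 2 Preliminaries

We use the model of [13].

**Definition 1 (Game).** A *game* $G$ consists of: **(1)** a finite set of states $Q$ with an initial state $q_{\sf init}$; **(2)** a finite set of players; **(3)** a finite non-empty set of actions $\mathcal A(q,i)$ for each state $q$ and Player $i$; **(4)** a transition function $\delta$ that maps a state and a joint action to a distribution over $Q$; **(5)** a goal $R_i\subseteq Q$ for each Player $i$.

Player $i$ receives payoff $1$ if the play visits $R_i$, and $0$ otherwise. A game is *turn-based* if at each state at most one player has more than one action. A *sink* is a state that cannot be left. The goals are *absorbing* if they consist of sinks.

**Definition 2 (Controller Advice).** A *controller advice* $D$ assigns to each state a distribution over the joint actions available there. It is a *product advice* if, at each state, the players' actions are independent.

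An advice is thus memoryless by definition. At every step, a joint action is drawn afresh, and each player sees the state and its own recommended action. A *strategy* chooses an action, possibly at random, from the states and recommendations that the player has seen. We allow real probabilities in $D$, which only strengthens our lower bound. We return to finite numerals in Theorem 12.

Fix $D$ and start the game at $q$. We write $u_i(q)$ for the expected payoff of Player $i$ when everyone follows $D$. We write $v_i(q)$ for the best expected payoff that Player $i$ can obtain while the others follow $D$. This is the value of a finite Markov decision process, so it is attained by a deterministic memoryless policy [12, 13]. Clearly $0\le u_i(q)\le v_i(q)\le 1$. The *regret* of Player $i$ at $q$ is $v_i(q)-u_i(q)$.

A state is *relevant* for Player $i$ if some sequence of joint actions leads to it from $q_{\sf init}$ with positive probability, without visiting $R_i$. These are the states at which a subgame can begin while Player $i$ still has something to gain.

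**Definition 3 (Approximate Equilibria).** An advice is an *$\varepsilon$-correlated equilibrium* if every player has regret at most $\varepsilon$ at $q_{\sf init}$. It is an *$\varepsilon$-subgame-perfect correlated equilibrium* if every player has regret at most $\varepsilon$ at every state relevant for that player.

For $\varepsilon=0$, these are the two concepts of [13]. For $\varepsilon=1$, every advice satisfies both.

## 3 Constructions

Until Section 6.2, there are two players, and $j$ denotes the opponent of Player $i$.

### 3.1 The Bargaining Gadget

The *gadget* has five states $h,s_1,s_2,o_1,o_2$ and four *exits* ${\sf acc}_1,{\sf acc}_2,{\sf rej}_1,{\sf rej}_2$. Its transitions are as follows.

- **From $h$:** The play moves to $s_1$ or $s_2$ with probability $\frac12$ each.
- **From $s_i$:** Player $i$ either *waits*, which leads to $h$, or *offers*, which leads to $o_j$.
- **From $o_j$:** Player $j$ either *accepts*, which leads to the exit ${\sf acc}_i$, or *refuses*, which leads to the exit ${\sf rej}_i$ or to $h$ with probability $\frac12$ each.

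In a game, each exit is attached to a state at which the play continues. For the analysis, we also give each exit $e$ a pair of *scores* $r(e)=(r_1(e),r_2(e))$:

| $e$ | ${\sf acc}_1$ | ${\sf acc}_2$ | ${\sf rej}_1$ | ${\sf rej}_2$ |
|---|---|---|---|---|
| $r(e)$ | $(10,3)$ | $(3,10)$ | $(0,4)$ | $(4,0)$ |

Intuitively, a player who expects offers should refuse them, while a player who expects none should accept an unexpected one.

A copy of the gadget is *active* under $D$ if at least one player is told to offer with positive probability. When the players follow $D$, an active gadget is left almost surely from each of its states.

### 3.2 The Game $G_K$

We build the state space in layers $Q_0\subseteq Q_1\subseteq\dots\subseteq Q_K$. The set $Q_0$ consists of four sinks $\bot_S$, one for each $S\subseteq\{1,2\}$. The goals are $R_i=\{\bot_S: i\in S\}$. We obtain $Q_{k+1}$ by adding the following to $Q_k$:

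**(1)** For every pair of states in $Q_k$, a *coin state* that moves to each member of the pair with probability $\frac12$.

**(2)** For every way of attaching the four exits to states in $Q_k$, a fresh copy of the gadget.

Finally, we place a binary tree of coin states on top, with root $q_{\sf init}$ and with the states of $Q_K$ as its leaves. This defines $G_K$.

The game is turn-based and has absorbing goals. No player has more than two actions at a state, and every positive transition probability is $\frac12$ or $1$. Every state other than a sink is relevant for both players. Since
$$|Q_{k+1}|=|Q_k|+|Q_k|^2+5|Q_k|^4\le|Q_k|^6,$$
the game has at most $2\cdot4^{6^K}$ states.

We include every possible gadget because the one that causes trouble depends on the advice. The proof inspects the advice on one layer and then selects a gadget from a later layer.

## 4 Payoffs Under $D$

Fix an integer $n\ge2$, and put
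$$\gamma=\frac1n,\qquad \eta=\frac{\gamma^8}{10^{10}},\qquad \tau=\frac{\gamma\eta}{10^4},\qquad d=\lceil\log_2(8/\tau)\rceil .$$
In Sections 4 and 5, we suppose that $D$ is a $(1-\gamma)$-subgame-perfect correlated equilibrium of $G_K$. We will reach a contradiction when $K$ is large.

### 4.1 Payoff Points

The *payoff point* of a state $q$ is
$$p(q)=\bigl(u_1(q),u_2(q),v_1(q),v_2(q)\bigr)\in[0,1]^4 .$$
We write points of $\mathbb R^4$ as $(u,v)$, and call $v\in\mathbb R^2$ the *$v$-part*. Let $C_k$ be the convex hull of $\{p(q):q\in Q_k\}$.

**Definition 4 (Admissible Set).** A compact convex set $C\subseteq[0,1]^4$ is *admissible* if: **(1)** $(t,t)\in C$ for all $t\in[0,1]^2$; **(2)** every $(u,v)\in C$ satisfies $u_i\le v_i\le u_i+1-\gamma$ for both players.

Each $C_k$ is admissible. The four sinks give the first condition. The second holds at every payoff point by our assumption on $D$, and it is preserved by convex combinations.

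The coin states let us treat the points of $C_k$ as if they were states. By Carathéodory's theorem, any $c\in C_k$ is a convex combination of five payoff points from $Q_k$. Round four of the weights down to multiples of $2^{-d}$, and add the remainder to the fifth. This changes each coordinate by at most $4\cdot2^{-d}\le\tau/2$. The rounded point is the average of a list of $2^d$ payoff points. The payoff point of a coin state is the average of those of its two successors, so a tree of coin states of depth $d$ realizes the rounded point. We obtain the following.

**Lemma 5.** *If $k+d\le K$ and $c\in C_k$, then some $q\in Q_{k+d}$ satisfies $\|p(q)-c\|_\infty\le\tau/2$.*

### 4.2 Finding a Thin Cap

We want a gadget that forces a payoff point out of $C_k$. Its exits must meet two competing requirements. Their $v$-parts must differ enough to reproduce a scaled copy of the scores. At the same time, the exits must all lie so close to one supporting hyperplane of $C_k$ that a small gain from deviating carries their average across it.

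The next lemma reconciles the two. Its proof finds a piece of the boundary whose thickness is quadratic in its width.

**Lemma 6 (Thin Cap).** *For every admissible set $C$, there are an affine function $f:\mathbb R^4\to\mathbb R$ and a square $v^0+[0,\eta]^2\subseteq[1-\frac{3\gamma}4,1]^2$ such that:*

1. *$f\le0$ on $C$.*
2. *The coefficients of $v_1$ and $v_2$ in $f$ are at least $1$, and the absolute values of the four coefficients sum to at most $24/\gamma$.*
3. *Every point of the square is the $v$-part of some $c\in C$ with $f(c)\ge-\eta/800$.*

The proof is given in Appendix A.

## 5 Existence of a Deviation

We first record that no advice can make an active gadget stable with respect to the scores.

**Lemma 7 (Local Deviation).** *In an active gadget, there are a state $q\in\{h,o_1,o_2\}$, a Player $i$, and a strategy for Player $i$ with the following properties. Starting from $q$, the strategy leaves the gadget almost surely, and it raises the expected score of Player $i$ by more than $\frac1{20}$ compared with following the advice.*

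The proof, which applies to any advice, is given in Appendix B. We now place the gadget in the cap.

**Lemma 8 (Growth).** *If $k+d+1\le K$, then some $q\in Q_{k+d+1}$ satisfies $\|p(q)-c\|_\infty\ge\tau$ for all $c\in C_k$.*

*Proof.* Apply Lemma 6 to $C_k$. For each exit $e$, choose $c_e\in C_k$ with $v$-part $v^0+\frac{\eta}{10}r(e)$ and with $f(c_e)\ge-\eta/800$. By Lemma 5, there are states $q_e\in Q_{k+d}$ with $\|p(q_e)-c_e\|_\infty\le\tau/2$. The set $Q_{k+d+1}$ contains a gadget whose exits are attached to these states.

This gadget must be active. Otherwise, the play from $h$ never leaves it, and so $u_1(h)=0$. By always offering, however, Player 1 leaves almost surely, since each offer leads to an exit with probability at least $\frac12$. Playing optimally afterwards gives
$$v_1(h)\ge\min_e v_1(q_e)\ge1-\tfrac{3\gamma}4-\tfrac\tau2>1-\gamma,$$
which contradicts our assumption on $D$.

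Let $q$, $i$, and the deviation be given by Lemma 7. Let $\mu$ be the distribution of the exit taken from $q$ when both players follow $D$, and let $\mu'$ be its distribution under the deviation. Either player may switch to an optimal strategy after the gadget is left. Hence
$$u(q)=\sum_e\mu_e\,u(q_e),\qquad v_j(q)\ge\sum_e\mu_e\,v_j(q_e),\qquad v_i(q)\ge\sum_e\mu'_e\,v_i(q_e).$$
Both $\mu$ and $\mu'$ have total mass $1$, so
$$\sum_e(\mu'_e-\mu_e)\Bigl(v^0_i+\frac\eta{10}r_i(e)\Bigr)>\frac{\eta}{10}\cdot\frac1{20}=\frac{\eta}{200}.$$
We can therefore write
$$p(q)=\sum_e\mu_ec_e+\xi+\zeta,$$
where $\|\xi\|_\infty\le\tau/2$, and where $\zeta$ is non-negative, vanishes on the $u$-coordinates, and has $v_i$-coordinate at least $\eta/200$. Properties 2 and 3 of Lemma 6 give
$$f(p(q))\ \ge\ -\frac{\eta}{800}-\frac{24}{\gamma}\cdot\frac\tau2+\frac\eta{200}\ \ge\ \frac{\eta}{400}.$$
Since $f\le0$ on $C_k$, the distance from $p(q)$ to any point of $C_k$ is at least $\frac{\eta}{400}\cdot\frac{\gamma}{24}\ge\tau$. ∎

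## 6 Approximate Realizability

### 6.1 Subgame-Perfect Correlated Equilibria

Lemma 8 says that the sets $C_k$ keep growing by a fixed amount. Inside the unit cube, this cannot go on for long.

Given $\varepsilon<1$, let $n\ge2$ be the least integer with $\varepsilon\le1-\frac1n$. Put
$$M=(1+1/\tau)^4,\qquad K=(d+1)(M+1).$$
Suppose that $G_K$ has an $\varepsilon$-subgame-perfect correlated equilibrium. Apply Lemma 8 with $k=m(d+1)$ for $m=0,\dots,M$. Each point obtained belongs to all the later sets $C_k$ in this sequence. We thus get $M+1$ points of $[0,1]^4$ at pairwise distance at least $\tau$ in the maximum norm. This is impossible, because $[0,1]^4$ is covered by $M$ half-open cubes of side $\tau$. Since $K=O(n^{36}\log n)$, we have proved our main result.

**Theorem 9.** *For every $\varepsilon\in[0,1)$, there is a finite two-player turn-based game with absorbing goals in which no memoryless advice is an $\varepsilon$-subgame-perfect correlated equilibrium. Each player has at most two actions at a state, all positive transition probabilities are $\frac12$ or $1$, and the number of states is at most doubly exponential in a polynomial in $1/(1-\varepsilon)$.*

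Neither the range of $\varepsilon$ nor the number of players can be improved. Every advice qualifies when $\varepsilon=1$, and a single player has a memoryless policy that is optimal from all states [12].

In a turn-based game, an advice is simply a profile of randomized memoryless strategies. Theorem 9 therefore also excludes stationary subgame-perfect $\varepsilon$-Nash equilibria. Since the goals are absorbing, it would not help the controller to remember which players have already won.

### 6.2 Correlated Equilibria

The proof of Theorem 9 chooses the offending subgame after seeing the advice. We now show that this freedom is essential.

As noted in [13], reachability payoffs are discontinuous in the strategies, which blocks the usual fixed-point proof of existence. A fixed-point argument does go through if each player only cares about reaching one prescribed payoff level.

**Theorem 10 (Threshold Advice).** *Let $G$ be a finite game with any number of players, and let $\theta_i\in(0,1)$ be given for each Player $i$. There is a memoryless product advice, with real probabilities, under which every Player $i$ satisfies*
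$$u_i(q_{\sf init})\ge\theta_i\qquad\text{or}\qquad v_i(q_{\sf init})\le\theta_i .$$

The proof is given in Appendix C. Intuitively, each player either attains the threshold by obeying or cannot exceed it by deviating.

This guarantee cannot be extended to all subgames. A regret greater than $\max\{\theta_i,1-\theta_i\}$ forces $u_i<\theta_i<v_i$, so Theorem 9 gives the following.

**Corollary 11.** *For all $\theta_1,\theta_2\in(0,1)$, there is a two-player turn-based game in which every memoryless advice has a Player $i$ and a relevant state $q$ with $u_i(q)<\theta_i<v_i(q)$.*

Now take $\theta_i=\frac12$ in Theorem 10. Both alternatives bound the regret at $q_{\sf init}$ by $\frac12$.

To obtain the finite numerals used in [13], we round each player's distributions to dyadic ones with the same supports. Hitting probabilities depend continuously on the transition probabilities of a Markov chain whose graph is fixed. Hence $u_i$ is continuous under such changes. So is $v_i$, since it is a maximum over finitely many policies. Products of dyadic numbers are dyadic, and we conclude as follows.

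**Theorem 12.** *Every finite game has a memoryless product advice, with real probabilities, that is a $\frac12$-correlated equilibrium. For every $\varepsilon>\frac12$, it has a memoryless product advice that is an $\varepsilon$-correlated equilibrium and whose probabilities are finite binary numerals.*

Some positive error is unavoidable here as well, even with two players. Take one gadget, and attach each exit $e$ to a lottery over the four sinks in which Player $i$ wins with probability $(10+r_i(e))/20$. Let $q_{\sf init}$ move to $h,o_1,o_2$ with probabilities $\frac12,\frac14,\frac14$. If the gadget is inactive, the regret at $h$ is at least $\frac12$. If it is active, Lemma 7 gives a regret greater than $\frac1{400}$ at one of these three states. A player's regret at $q_{\sf init}$ is the weighted average of that player's regrets at the three states. This game therefore has no memoryless $\frac1{1600}$-correlated equilibrium.

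## 7 Conclusion

In this paper, we studied how much stability memoryless advice can guarantee in concurrent reachability games. From a fixed initial state, regret $\frac12$ is always achievable, without any correlation (Theorem 12). Across subgames, no bound below $1$ holds, even for two players who move in turns (Theorem 9). Guessing and verifying memoryless advice therefore cannot yield a non-trivial subgame-perfect guarantee for all games. Such a guarantee requires a richer controller or a restriction on the games, such as discounting.

Two quantitative questions remain. First, the best universal constant for memoryless correlated equilibria lies between $\frac1{1600}$ and $\frac12$, and we have not determined it. Second, our games are very large, and we have not tried to optimize them. It would be useful to know how quickly the unavoidable subgame regret approaches $1$ as the number of states grows.

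## References

[1] M. Alluwaym, J. C. A. Main, and S. Schewe. Simple Nash equilibria for qualitative multiplayer games. arXiv:2607.07151, 2026.

[2] E. Boros, K. Elbassioni, V. Gurvich, and K. Makino. On Nash equilibria and improvement cycles in pure positional strategies for Chess-like and Backgammon-like $n$-person games. *Discrete Mathematics* 312, 2012.

[3] K. Chatterjee, R. Majumdar, and M. Jurdziński. On Nash equilibria in stochastic games. In *CSL*, 2004.

[4] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 1974.

[5] H. G. Eggleston. *Convexity*. Cambridge University Press, 1958.

[6] A. M. Fink. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I* 28, 1964.

[7] J. Flesch, F. Thuijsman, and O. J. Vrieze. Recursive repeated games with absorbing states. *Mathematics of Operations Research* 21, 1996.

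[8] J. Flesch, F. Thuijsman, and O. J. Vrieze. Cyclic Markov equilibria in stochastic games. *International Journal of Game Theory* 26, 1997.

[9] D. Gale and A. Mas-Colell. An equilibrium existence theorem for a general model without ordered preferences. *Journal of Mathematical Economics* 2, 1975.

[10] J. Kuipers, J. Flesch, G. Schoenmakers, and K. Vrieze. Pure subgame-perfect equilibria in free transition games. *European Journal of Operational Research* 199, 2009.

[11] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly* 104, 1997.

[12] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[13] S. Rajasekaran, J.-F. Raskin, and M. Y. Vardi. Verification of correlated equilibria in concurrent reachability games. arXiv preprint, April 2026.

[14] E. Solan. Acceptable strategy profiles in stochastic games. *Games and Economic Behavior* 108, 2018.

[15] E. Solan and N. Vieille. Correlated equilibrium in stochastic games. *Games and Economic Behavior* 38, 2002.

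[16] M. Ummels. *Stochastic Multiplayer Games: Theory and Algorithms*. PhD thesis, RWTH Aachen, 2010.

## A Proof of the Thin Cap Lemma 6

This section supplies the proof omitted from Section 4.2. We use three standard facts; see [5] for background on convex sets.

- **Projection.** Let $P(y)$ be the point of a compact convex set $C$ nearest to $y$. The map $P$ is $1$-Lipschitz in the Euclidean norm, and $\langle y-P(y),c-P(y)\rangle\le0$ for all $c\in C$.
- **Poincaré–Miranda** [11]. Let $F:[-L,L]^2\to\mathbb R^2$ be continuous. If, for both $i$, we have $F_i\le0$ on the side $z_i=-L$ and $F_i\ge0$ on the side $z_i=L$, then $F$ has a zero.
- **Inradius.** A compact convex planar set of positive area contains a disc whose radius is its area divided by its perimeter. Its perimeter is at most that of any disc containing it.

Obtaining caps of quadratic thickness by projecting a fine net onto a convex body is a device from polytope approximation [4]. Here we also need the cap to be wide in both $v$-coordinates, and this is where admissibility enters.

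*Proof of Lemma 6.* Let $L=9/\gamma$. For $z\in[-L,L]^2$, put $y_z=(z_1,z_2,2,2)$, and let
$$P_z=(U(z),V(z))$$
be the point of $C$ nearest to $y_z$. The map $V$ is $1$-Lipschitz.

**Step 1: The image of $V$ contains $B=[1-\frac{3\gamma}4,\,1-\frac\gamma4]^2$.**

Fix $z$ and $i$, and write $U,V$ for $U(z),V(z)$. Apply the projection inequality to $(t,t)\in C$, where $t_j=U_j$ and $t_i\in\{0,1\}$. It gives
$$(z_i-U_i)(t_i-U_i)\ \le\ \sum_{k=1}^2(2-V_k)(V_k-t_k)\ \le\ \sum_{k=1}^2(2-V_k)V_k\ \le\ 2 .$$

If $z_i=-L$, take $t_i=0$. Then $LU_i\le2$, so $U_i\le\gamma/4$. Admissibility gives $V_i\le1-\frac{3\gamma}4$.

If $z_i=L$, take $t_i=1$. Then $(L-1)(1-U_i)\le2$. Since $L-1\ge8/\gamma$, we get $V_i\ge U_i\ge1-\frac\gamma4$.

For each $b\in B$, the Poincaré–Miranda theorem now applies to $z\mapsto V(z)-b$, so $b$ lies in the image of $V$.

**Step 2: Some small cell has a wide image.**

Let $\ell=\gamma^4/10^6$. Since $2L/\ell$ is an integer, we can divide $[-L,L]^2$ into $324/(\gamma\ell)^2$ closed square cells of side $\ell$. Their images cover $B$, which has area $\gamma^2/4$. For some cell $Z$, the compact set $V(Z)\cap B$ therefore has area at least $\gamma^4\ell^2/1296$.

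Let $H\subseteq B$ be the convex hull of this set, and let $z^0$ be the center of $Z$. The set $H$ lies in the disc of radius $\ell/\sqrt2$ around $V(z^0)$, so its perimeter is at most $\sqrt2\pi\ell<4.5\,\ell$. Hence $H$ contains a disc of radius
$$\frac{\gamma^4\ell}{1296\cdot4.5}\ \ge\ \frac{\gamma^4\ell}{10^4}\ =\ \eta .$$
In particular, $H$ contains a square $v^0+[0,\eta]^2$.

**Step 3: The image of the cell lies in a thin cap.**

Write $y_0$ and $P_0$ for $y_{z^0}$ and $P_{z^0}$, and define
$$f(c)=\langle y_0-P_0,\ c-P_0\rangle .$$
Property 1 is the projection inequality. The coefficient of $v_i$ is $2-V_i(z^0)\in[1,2]$. The coefficient of $u_i$ has absolute value at most $L+1\le10/\gamma$. This gives Property 2.

Let $z\in Z$, and put $\Delta=P_z-P_0$. The projection inequality at $y_z$ gives $\langle y_z-P_z,\Delta\rangle\ge0$. Since $y_0-P_0=(y_z-P_z)+\Delta+(y_0-y_z)$, we obtain
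$$f(P_z)\ \ge\ |\Delta|^2-|z-z^0|\,|\Delta|\ \ge\ -\frac{|z-z^0|^2}{4}\ \ge\ -\frac{\ell^2}{8}\ =\ -\frac{\eta}{800}.$$
Every point of $H$ is a convex combination of points $V(z)$ with $z\in Z$. The same combination of the points $P_z$ lies in $C$, has the given point as its $v$-part, and satisfies $f\ge-\eta/800$. This gives Property 3. ∎

## B Proof of the Local Deviation Lemma 7

This section supplies the proof omitted from Section 5.

*Proof of Lemma 7.* Let $\alpha_i$ be the probability that Player $i$ is told to offer at $s_i$. Let $\beta_i$ be the probability that Player $i$ is told to accept at $o_i$. Let $w_i$ be the expected score of Player $i$ from $h$ when both players follow the advice. From $o_i$, following the advice gives Player $i$ the expected score
$$3\beta_i+(1-\beta_i)\Bigl(2+\frac{w_i}2\Bigr).\tag{1}$$

Suppose that the lemma fails. Each deviation considered below leaves the gadget almost surely, so it gains at most $\frac1{20}$.

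If $\alpha_j>0$, then Player $i$ can always wait and always refuse. The play from $h$ then ends almost surely in ${\sf rej}_j$, where Player $i$ scores $4$. Therefore
$$\alpha_j>0\ \Longrightarrow\ w_i\ge4-\tfrac1{20}.\tag{2}$$
Since the gadget is active, there are two cases.

**Case 1: $\alpha_1>0$ and $\alpha_2>0$.** At $o_i$, Player $i$ can refuse once and then follow the advice. By (1) and (2), this gains $\beta_i(w_i/2-1)\ge\beta_i/2$. Hence $\beta_i\le\frac1{10}$ for both players.

Each offer thus leads directly to an ${\sf acc}$-exit with probability at most $\frac1{10}$, and to a ${\sf rej}$-exit with probability at least $\frac9{20}$. The play from $h$ consequently ends in an ${\sf acc}$-exit with probability at most $\frac29$. The two scores sum to $13$ at an ${\sf acc}$-exit and to $4$ at a ${\sf rej}$-exit. This gives $w_1+w_2\le4+9\cdot\frac29=6$, which contradicts (2).

**Case 2: $\alpha_i>0$ and $\alpha_j=0$.** The play from $h$ ends in ${\sf acc}_i$ with some probability $\pi$, and otherwise in ${\sf rej}_i$. Hence $w_i=10\pi$ and $w_j=4-\pi$. Applying (2) to Player $j$ gives $\pi\le\frac1{20}$, and so $w_i\le\frac12$.

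At $o_i$, Player $i$ can accept and score $3$. By (1), this gains at least $\frac34(1-\beta_i)$. Hence $\beta_i\ge\frac{14}{15}$.

Now let Player $j$ always offer, starting from $h$. With probability $\frac12$, the play moves first to $s_j$, and the offer is then accepted with probability $\beta_i$. All scores are non-negative, so the expected score of Player $j$ is at least $\frac12\cdot\frac{14}{15}\cdot10=\frac{14}3$. This exceeds $w_j+\frac1{20}$, a contradiction. ∎

## C Proof of the Threshold Advice Theorem 10

This section supplies the proof omitted from Section 6.2. The idea is to give each player a discount factor that varies with the profile, and that is just large enough for the player to attain the threshold. The last step, in which a response defined only on an open set is damped to zero at the boundary of that set, is a form of the fixed-point argument of Gale and Mas-Colell [9].

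*Proof of Theorem 10.* Let $X_i=\prod_{q\in Q}{\sf Dist}(\mathcal A(q,i))$ and $X=\prod_iX_i$. The compact convex set $X$ parametrizes the product advices. We write $u_i(x)$ and $v_i(x)$ for the two payoffs at $q_{\sf init}$ under $x\in X$.

Fix a Player $i$. Let $\delta_x(q,a,q')$ be the probability of moving from $q$ to $q'$ when Player $i$ plays $a$ and the others follow $x$. Under a product advice, a recommendation reveals nothing about the other players' actions. Thus $v_i(x)$ is the optimal probability of reaching $R_i$ in the Markov decision process with transitions $\delta_x$.

**Step 1: A continuous discounted response.**

For $\lambda\in[0,1)$, let $W=W_{\lambda,x}$ be the unique solution of
$$W(q)=\begin{cases}1&q\in R_i,\\ \max_a A(q,a)&q\notin R_i,\end{cases}\qquad\text{where } A(q,a)=\lambda\sum_{q'}\delta_x(q,a,q')W(q').$$
As the fixed point of a $\lambda$-contraction that depends continuously on its parameters, $W$ is continuous in $(\lambda,x)$. By [12], $W(q)$ is the largest expectation of $\lambda^T$ that Player $i$ can obtain from $q$, where $T$ is the first time that $R_i$ is visited and $\lambda^\infty=0$. Hence $W(q_{\sf init})$ is non-decreasing in $\lambda$, and by monotone convergence it tends to $v_i(x)$ as $\lambda\to1$.

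Define $b_i(\lambda,x)\in X_i$ by playing $a$ at $q$ with probability proportional to
$$\max\Bigl\{0,\ A(q,a)-\max_{a'}A(q,a')+(1-\lambda)^2\Bigr\}.$$
At each state, these weights sum to at least $(1-\lambda)^2>0$, so $b_i$ is continuous.

Let $W'$ be the discounted payoff of this policy, and let $E=\max_q(W(q)-W'(q))\ge0$. The policy only uses actions within $(1-\lambda)^2$ of the maximum. Therefore $E\le(1-\lambda)^2+\lambda E$, that is, $E\le1-\lambda$. The probability of reaching $R_i$ is at least the discounted payoff, so
$$u_i\bigl(b_i(\lambda,x),x_{-i}\bigr)\ \ge\ \Phi_i(\lambda,x):=W_{\lambda,x}(q_{\sf init})-(1-\lambda).\tag{3}$$

**Step 2: Choosing the discount factor.**

The function $\Phi_i$ is continuous, and it is strictly increasing in $\lambda$. It satisfies $\Phi_i(0,x)\le0<\theta_i$, and it tends to $v_i(x)$ as $\lambda\to1$. Let
$$O_i=\{x\in X: v_i(x)>\theta_i\}.$$
For each $x\in O_i$, there is then a unique $\lambda_i(x)\in(0,1)$ with $\Phi_i(\lambda_i(x),x)=\theta_i$.

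If $0<\lambda'<\lambda_i(x)<\lambda''<1$, the inequalities $\Phi_i(\lambda',\cdot)<\theta_i<\Phi_i(\lambda'',\cdot)$ hold on a neighborhood of $x$. This shows that $O_i$ is open in $X$ and that $\lambda_i$ is continuous on it. The map $g_i(x)=b_i(\lambda_i(x),x)$ is therefore continuous on $O_i$, and (3) gives
$$u_i(g_i(x),x_{-i})\ge\theta_i\qquad\text{for all }x\in O_i.\tag{4}$$

**Step 3: The fixed point.**

Let $\kappa_i(x)=\min\{1,\operatorname{dist}(x,X\setminus O_i)\}$, with $\kappa_i=1$ if $O_i=X$. This function is continuous, and it is positive exactly on $O_i$. Define $F:X\to X$ by
$$F_i(x)=\begin{cases}x_i+\kappa_i(x)\,\bigl(g_i(x)-x_i\bigr)&x\in O_i,\\ x_i&x\notin O_i.\end{cases}$$
Since $g_i$ is bounded and $\kappa_i$ vanishes outside $O_i$, the map $F$ is continuous on all of $X$. By Brouwer's theorem, it has a fixed point $x$.

Consider any Player $i$. If $x\notin O_i$, then $v_i(x)\le\theta_i$. If $x\in O_i$, then $\kappa_i(x)>0$ forces $x_i=g_i(x)$, and (4) gives $u_i(x)\ge\theta_i$. ∎
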